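# Subsample Sensitivity at Contaminated Data – The Dimension-Free Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how far the deletion of a fraction $\eta$ of the observations can move a regression estimate when a fraction $\varepsilon$ of the sample has already been replaced arbitrarily. Let the carriers follow a known subgaussian law satisfying a small-ball condition, and let the disturbances be symmetric, with bounded density and at most Cauchy tails. For any $\alpha<\frac12$ and large $n/p$ we construct a regression- and scale-equivariant estimator, consistent as $n/p\to\infty$, with the following property. With high probability and for all $\varepsilon+\eta\le\alpha$, the change is at most a dimension-free multiple of $\eta\sqrt{\log(e/\eta)}+(\log(n/p))^{-1/2}$. For normal data, $\varepsilon>0$, small $\eta$ and $p\ge\log(1/\eta)$, no consistent estimator improves the order of the first term. For centred normal data with unknown covariance, and $\alpha$ below an absolute constant, an affine equivariant estimator obeys the same bound with first term $\eta\log(e/\eta)$. That order is optimal for the covariance. No efficient algorithm is claimed.

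MSC 2020: 62J05, 62F35

Key words: Subsample sensitivity, contamination, leverage points, minimum disparity, high dimension.

## Introduction and notation

We consider the linear regression model

$$Y_i=x_i'\beta^0+e_i,\qquad i=1,\dots,n, \tag{1}$$

with independent and identically distributed $z_i=(x_i',Y_i)'\in R^{p+1}$. Their law is $P^0$ and their empirical distribution is $P_n$. We write $r(\beta)=Y-x'\beta$ and $Pf=\int f\,dP$. Further, $\mathrm{TV}$ is the total variation distance, $\|\cdot\|$ is the Euclidean or the operator norm, and

$$\omega(\eta)=\eta\sqrt{\log(e/\eta)} .$$

**Definition 1.** The *subsample sensitivity* of an estimator $T$ is

$$\mathcal S(\varepsilon,\eta)=\sup\|T(Z)-T(\tilde Z)\| . \tag{2}$$

Here $Z$ arises from $(z_1,\dots,z_n)$ by replacing at most $\varepsilon n$ observations arbitrarily, and $\tilde Z$ arises from $Z$ by deleting at most $\eta n$ observations.

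Víšek [19] studied the effect of a deletion on the least trimmed squares (LTS). He concluded by asking for an equivariant estimator which combines, among other properties, a controllable breakdown point with low subsample sensitivity. He expected smooth rejection of influential points to be the way to obtain one. The deletion of a small fraction of the data has since become a common check of empirical findings [3].

For $\varepsilon=0$ the problem is fairly well understood. The deepest regression has error of order $\eta+\sqrt{p/n}$ under contamination $\eta$ [7]. For a normal mean, the best possible change of an accurate estimate, when a fraction $\eta$ of a clean sample is modified, is $\eta+\sqrt{\eta p/n}$ up to logarithms [12].

A robust estimator is, however, meant for $\varepsilon>0$. There such results bound (2) only by a quantity of order at least $\varepsilon$, however small $\eta$ is. Other known approaches have the following limitations.

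- Estimators defined through the sizes of residuals, such as LTS and $S$-estimators, have bias of order at least $\sqrt\eta$ under contamination $\eta$ [5], [20].
- Davies [5] constructed a high breakdown functional which is Lipschitz at normal models, in fixed dimension.
- For locally linear estimators the Lipschitz constant grows at least like $\sqrt p$ [11].
- Strongly convex selection of weights gives bounds of square root type [13].
- The stable least squares of [4] tolerate $O(n/p)$ outliers.

We know of no earlier dimension-free bound at contaminated samples of smaller order than $\sqrt\eta$.

Theorems 1 and 3 below determine the order for normal data with a known law of the carriers. As $p\to\infty$ and $n/p\to\infty$, the smallest value of (2) attainable by a consistent estimator is of order $\eta\sqrt{\log(1/\eta)}$ for small $\eta$. This holds for every $\varepsilon\in(0,\frac12)$. Theorem 2 treats an unknown covariance for small $\varepsilon$.

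The construction downweights a region of the design space when it carries more mass than the law of the carriers allows. This is the principle of minimum disparity estimation [1], [15], used with restricted classes of discriminators in [8]. When $n$ is proportional to $p$, only simple regions can be examined, and two nearby samples may select quite different ones. We overcome this by averaging over many levels of complexity. At most levels, a common refinement of the two selections is nearly optimal for both samples. This step adapts the energy increment argument of regularity lemmas [16], [17]. The lower bound adapts the linearization of Lipschitz retractions due to Lindenstrauss [14] and Bourgain [2].

**Assumptions $\mathcal A$.** The numbers $\alpha\in(0,\frac12)$ and $\kappa\ge1$ and the law $G$ of $x$ are known. For all unit vectors $v$ and all $a>0$,

$$G(|x'v|>a)\le 2e^{-a^2/\kappa^2},\qquad G(|x'v|\le a)\le\kappa a . \tag{3}$$

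The disturbance $e_1$ is symmetric and independent of $x_1$. For some unknown $\sigma>0$ its density is bounded by $\kappa/\sigma$, and $\Pr(|e_1|>a\sigma)\le\kappa/a$ for all $a>0$.

**Definition 2.** Fix an integer $J\ge2$. For a quadratic form $q$ on $R^p$ (in Theorem 2, on $R^{p+1}$), let $[q]$ stand for any partition of the form

$$\{q\le u_1\},\ \{u_1<q\le u_2\},\ \dots,\ \{q>u_J\},\qquad u_1\le\dots\le u_J.$$

Let $\Pi_0$ contain only the trivial partition. Let $\Pi_{j+1}$ consist of the partitions with at most $J$ cells which are coarser than a common refinement $\pi^1\vee\pi^2\vee[q]$, where $\pi^1,\pi^2\in\Pi_j$ and $q$ has rank at most $2\cdot4^j$. For measures $M,Q$ of mass at most one, put

$$g(a,b)=\frac{ab}{a+b},\qquad \Phi_\pi(M,Q)=\sum_{A\in\pi}g(M(A),Q(A)),\qquad \Phi_j(M,Q)=\inf_{\pi\in\Pi_j}\Phi_\pi(M,Q),$$

with $g(0,0)=0$.

The classes $\Pi_j$ increase with $j$ and are invariant under nonsingular linear maps. In particular, $\frac12\ge\Phi_0\ge\Phi_1\ge\dots\ge0$.

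Put $k(u)=1/(1+u^2)$ and $\psi=k(1-k)$. The tuning constants $0<\zeta\le\rho$ will be chosen depending only on $\alpha$ and $\kappa$. For an empirical distribution $P$ and $t>0$ define

$$P_{\beta,t}(A)=P\big[I\{x\in A\}\,k(r(\beta)/t)\big],\qquad B_P(t)=\{\beta:\ Pk(r(\beta)/t)\ge\tfrac12\},$$

$$\nu_P(t)=\inf_\beta\Big\{P\psi\big(r(\beta)/t\big)+\Big(\tfrac12+\zeta-Pk\big(r(\beta)/(\zeta t)\big)\Big)_+\Big\},\qquad \lambda_P(t)=\big(1-\nu_P(t)/\zeta\big)_+ .$$

Thus $\lambda_P(t)>0$ means that some fit has a majority of residuals much smaller than $t$, and few residuals comparable with $t$. Let $\mu_P$ be the restriction of the measure $\lambda_P(t)\,dt/t$ to $(0,t_P]$, where $t_P$ is the first point at which its mass reaches one.

**Definition 3.** For $t$ with $\lambda_P(t)>0$ and $j=1,\dots,J$, choose, measurably in $t$, a point $\hat\beta_j(t)$ which maximizes $\Phi_j(P_{\beta,t},G)$ over $\beta\in B_P(\rho t)$ to within $1/J$. Put

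$$T(P)=\int\frac1J\sum_{j=1}^J\hat\beta_j(t)\,\mu_P(dt). \tag{4}$$

For degenerate samples, where $t_P=0$ or $B_P(\rho t_P)$ is unbounded, let $T(P)$ be the LTS estimate.

**Remark 1.** As with LTS, the definition may leave a choice. The set of possible values is regression- and scale-equivariant, and our bounds hold for all choices. The number $J$ is not changed when observations are deleted.

## Sensitivity analysis for a known law of the carriers

Call a set *simple* if it is a union of cells of a member of $\Pi_J$, possibly intersected with a slab $\{|r(\beta)|\le a\}$. Subsets of the design space are identified with cylinders in $R^{p+1}$. Let $\mathcal E$ be the event that $|P_n(E)-P^0(E)|\le1/J$ for all simple sets $E$.

**Assertion 1.** *There is an absolute constant $A_0$ such that $n\ge A_0^Jp$ implies $\Pr(\mathcal E)\ge1-\exp(-n/(16J^2))$.*

**Proof.** A member of $\Pi_J$ is described by a binary tree with fewer than $2^J$ inner nodes. Each node carries $J$ sets $\{q\le u\}$, with $q$ of rank at most $4^J$, and one of at most $J^{J^2(J+1)}$ rules for merging cells. By Lemma A.1, the logarithm of the number of traces of simple sets on $2n$ points is at most

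$$C2^J\big(J4^Jp\log(en/p)+J^4\big)\le C'16^Jp\log(en/p).$$

For large $A_0$ this number plus $\log 4$ is at most $n/(16J^2)$. The last part of Lemma A.1 completes the proof. ∎

**Assertion 2.** *Let $0\le j<J$, and let $(M,Q)$ and $(\tilde M,\tilde Q)$ be two pairs of measures of mass at most one. There is a common refinement $\pi^0$ of two members of $\Pi_j$, depending on at most $2\cdot4^j-1$ linear functionals, with the following property. For every $q$ of rank at most $2\cdot4^j$, the partition $\pi=\pi^0\vee[q]$ satisfies*

$$\Phi_\pi(M,Q)\le\Phi_j(M,Q)+\tfrac1J,\qquad \Phi_\pi(\tilde M,\tilde Q)\le\Phi_j(\tilde M,\tilde Q)+\tfrac1J, \tag{5}$$

$$\Phi_\pi\ge\Phi_{j+1}-\tfrac1J\quad\text{at every pair of measures of mass at most one.} \tag{6}$$

*Every union of cells of $\pi$ is a cell of a member of $\Pi_{j+1}$.*

**Proof.** For $f^*=b/(a+b)$ and all real $f$,

$$af^2+b(1-f)^2=g(a,b)+(a+b)(f-f^*)^2 .$$

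Hence $\Phi_\pi(M,Q)$ is the minimum of $Mf^2+Q(1-f)^2$ over functions $f$ constant on the cells, and refinement decreases it. The common refinement of two nearly optimal members of $\Pi_j$ therefore gives (5).

For (6), round the minimizing function $f^*$ to the midpoints of $J$ equal subintervals of $[0,1]$. This costs at most $2(2J)^{-2}$, and the level sets of the rounded function form a member of $\Pi_{j+1}$.

By induction, members of $\Pi_j$ depend on at most $4^j-2^j$ linear functionals. The last claim follows from the definition of $\Pi_{j+1}$. ∎

In the rest of this section Assumptions $\mathcal A$ and the event $\mathcal E$ hold. An empirical distribution $P$ is called *admissible* if $\mathrm{TV}(P,P_n)\le\alpha$. We first take $\rho$ small, then $\zeta$ small, then $J_0$ large, all depending only on $\alpha$ and $\kappa$. We assume $J\ge J_0$ and put $D(\beta)=\sigma+\|\beta-\beta^0\|$.

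**Assertion 3.** *There is $C_0=C_0(\alpha,\kappa)$, not depending on $\rho$ and $\zeta$, such that for admissible $P$*

$$D(\beta)\le t/C_0\ \Rightarrow\ Pk(r(\beta)/t)\ge\tfrac12+\zeta,\qquad \beta\in B_P(t)\ \Rightarrow\ D(\beta)\le C_0t. \tag{7}$$

*If $\lambda_P(t)>0$, there is a point $\beta^*\in B_P(\zeta t)$, called a centre, with*

$$D(\beta^*)\le C_0\zeta t,\qquad P\psi(r(\beta^*)/t)\le\zeta . \tag{8}$$

*Moreover, for admissible $P,\tilde P$ and some $C=C(\alpha,\kappa)$,*

$$0<t_P\le C\sigma,\qquad \mathrm{TV}(\mu_P,\mu_{\tilde P})\le C\,\mathrm{TV}(P,\tilde P). \tag{9}$$

**Proof.** By the tail bounds, $P^0k(r(\beta)/t)\to1$ as $D(\beta)/t\to0$. For all $a,u>0$,

$$P^0(|r(\beta)|\le a)\le\min\Big\{\frac{2\kappa a}{\sigma},\ \frac\kappa u+\frac{\kappa(a+u\sigma)}{\|\beta-\beta^0\|}\Big\}.$$

Use the first bound if $\sigma\ge\sqrt{aD(\beta)}$, and otherwise the second with $u=(D(\beta)/a)^{1/4}$. It follows that $P^0k(r(\beta)/t)\to0$ as $D(\beta)/t\to\infty$. Both rates of convergence depend only on $\kappa$.

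The function $k(r(\beta)/t)$ is an average of indicators of slabs, so $|(P-P^0)k(r(\beta)/t)|\le\alpha+1/J$. This gives (7) whenever $\zeta$ and $1/J$ are at most $(\frac12-\alpha)/4$. Then (8) follows from the definition of $\nu_P$.

By (8), $\lambda_P(t)=0$ for $t<\sigma/(C_0\zeta)$. For $t\ge t_1=C_0\sigma/\zeta$, (7) gives $\nu_P(t)\le P\psi(r(\beta^0)/t)$. Since $\int_0^\infty\psi(r/t)\,dt/t\le\frac12$ for every real $r$,

$$\int_{t_1}^{t_2}\lambda_P(t)\frac{dt}t\ge\log\frac{t_2}{t_1}-\frac1{2\zeta}.$$

This proves the first part of (9). Finally, let $t_P\le t_{\tilde P}$. Both measures have mass one, so

$$\mathrm{TV}(\mu_P,\mu_{\tilde P})=\int_0^{t_P}(\lambda_P-\lambda_{\tilde P})_+\frac{dt}{t}.$$

The integrand is at most $2\,\mathrm{TV}(P,\tilde P)/\zeta$, and it vanishes outside an interval of bounded logarithmic length. ∎

The next assertion is stated for $t=1$. We write $P_\beta=P_{\beta,1}$, and dots denote derivatives.

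**Assertion 4.** *Let $P,\tilde P$ be admissible, $\eta=\mathrm{TV}(P,\tilde P)$, and let $\beta^*$ be a centre of $P$ at $t=1$. Let $D(\beta_0),D(\beta_1)\le C_0\rho$, and put $\beta_s=(1-s)\beta_0+s\beta_1$ and $h=\|\beta_1-\beta_0\|$.*

*Let $q(x)$ be the squared length of the projection of $x$ on the span of $\beta_0-\beta^*$ and $\beta_1-\beta^*$. Let $\pi=\pi^0\vee[q]$ be as in Assertion 2, with thresholds $1,\dots,J$. Put*

$$\phi(s)=\sum_{A\in\pi,\ A\subset\{q\le J\}}g\big(P_{\beta_s}(A),G(A)\big),$$

*and define $\tilde\phi$ in the same way from $\tilde P$. Then, for $s\in[0,1]$ and positive constants $c_1,C_1$ depending only on $\kappa$:*

(a) $0\le\Phi_\pi(P_{\beta_s},G)-\phi(s)\le1/J$, *and likewise for $\tilde P$;*

(b) $\ddot\phi(s)\le-c_1h^2$;

(c) $|\dot\phi(0)|\le C_1\sqrt\zeta\,h$ *if $\beta_0=\beta^*$;*

(d) $|\dot\phi(s)-\dot{\tilde\phi}(s)|\le C_1\omega(\eta)h$.

**Proof.** By (3), $G(q>u^2)\le4\exp(-u^2/(2\kappa^2))$. Since $g(a,b)\le b$, this gives (a).

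From now on, sums run over cells $A\subset\{q\le J\}$ with $b_A=G(A)>0$. Put

$$a_A=P_{\beta_s}(A),\qquad w_A=\partial_ag(a_A,b_A)=\frac{b_A^2}{(a_A+b_A)^2}.$$

Note that $w_Aa_A\le b_A$. Let $w(x)$ equal $w_A$ on these cells and zero elsewhere.

The function $\ell=\max(1,\lceil q\rceil)^{1/2}$ is constant on each of these cells, and

$$\sum_{\ell_A>u}b_A\ell_A^2\le Ce^{-cu^2},\qquad u\ge0, \tag{10}$$

with $c,C$ depending only on $\kappa$. Write $\beta_1-\beta_0=hv$ with $\|v\|=1$, so that $|x'v|\le\ell$. Put $r_s=r(\beta_s)$ and $r^*=r(\beta^*)$. We shall use

$$|\dot k|\le k,\qquad|\ddot k|\le2k,\qquad\dot k^2\le4k\psi,\qquad\ddot k(u)\le-1\ \text{ for }|u|\le\tfrac14 .$$

*Part (b).* As $g$ is concave in its first argument,

$$\ddot\phi(s)\le\sum w_A\ddot a_A=h^2P\big[w\,\ddot k(r_s)(x'v)^2\big]. \tag{11}$$

Let $U$ be the union of the cells with $a_A\le20b_A$. Then $G(U^c)\le\frac1{20}+\frac1J$. Put

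$$E=U\cap\{|x'v|>1/(20\kappa)\}\cap\{|r_s|\le\tfrac14\}.$$

Each of the three sets is simple. For small $\rho$ we have $P^0(|r_s|>\frac14)\le\frac1{20}$. Therefore $P_n(E^c)\le\frac3{20}+\frac4J\le\frac14$, and so $P(E)\ge\frac14$. Hence the set $\{|r_s|\le\frac14\}$ contributes at most $-2c_1$ to the expectation in (11), where $2c_1=\frac14(420\kappa)^{-2}$.

By (10) we can choose $u_0=u_0(\kappa)$ so that the cells with $\ell_A>u_0$ contribute, in absolute value, at most

$$2\sum_{\ell_A>u_0}w_Aa_A\ell_A^2\le c_1/2 .$$

On $\{\ell\le u_0\}$ we have $|r_s-r^*|\le2C_0\rho u_0\le\frac18$ for small $\rho$. There $|r_s|>\frac14$ implies $|r^*|>\frac18$, and so

$$k(r_s)\le2k(r^*)\le130\,\psi(r^*).$$

By (8), the set $\{\ell\le u_0,\ |r_s|>\frac14\}$ contributes at most $260u_0^2\zeta$. This is at most $c_1/2$ for small $\zeta$, which proves (b).

*Part (c).* By the Cauchy–Schwarz inequality, (8) and (10),

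$$|\dot\phi(0)|\le hP\big[w\ell|\dot k(r^*)|\big]\le2h\Big(\sum b_A\ell_A^2\Big)^{1/2}\big(P\psi(r^*)\big)^{1/2}\le C_1\sqrt\zeta\,h .$$

*Part (d).* Let $\delta_A=|P-\tilde P|(A\times R)$, so that $\sum\delta_A\le2\eta$. Fix a cell and drop its index. Then

$$|\dot a|\le h\ell a,\quad|\dot{\tilde a}|\le h\ell\tilde a,\quad|a-\tilde a|\le\delta,\quad|\dot a-\dot{\tilde a}|\le h\ell\delta .$$

The first two bounds give $|w\dot a-\tilde w\dot{\tilde a}|\le2h\ell b$. If, say, $a\le\tilde a$, then also

$$|w\dot a-\tilde w\dot{\tilde a}|\le\tilde w|\dot a-\dot{\tilde a}|+(w-\tilde w)|\dot a|\le h\ell\delta+\frac{2b^2\delta}{(a+b)^3}h\ell a\le3h\ell\delta .$$

By (10), for every $u>0$,

$$|\dot\phi-\dot{\tilde\phi}|\le3h\sum\ell_A\min(\delta_A,b_A)\le3h\big(2\eta u+Ce^{-cu^2}\big).$$

Take $u^2=c^{-1}\log(e/\eta)$. ∎

**Theorem 1.** *Let Assumptions $\mathcal A$ hold. There are $\rho,\zeta,J_0,C$, depending only on $\alpha$ and $\kappa$, such that the following is true for $J\ge J_0$ and $n\ge A_0^Jp$. With probability at least $1-\exp(-n/(16J^2))$, all admissible $P,\tilde P$ satisfy*

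$$\|T(P)-T(\tilde P)\|\le C\sigma\big(\omega(\mathrm{TV}(P,\tilde P))+J^{-1/2}\big), \tag{12}$$

$$\|T(P)-\beta^0\|\le C\sigma\big(\omega(\mathrm{TV}(P,P_n))+J^{-1/2}\big). \tag{13}$$

*In particular, for $J=\lfloor\log(n/p)/\log A_0\rfloor$ and simultaneously for all $\varepsilon+\eta\le\alpha$,*

$$\mathcal S(\varepsilon,\eta)\le C\sigma\Big(\eta\sqrt{\log(e/\eta)}+\frac1{\sqrt{\log(n/p)}}\Big).$$

**Proof.** We work on $\mathcal E$ and put $\eta=\mathrm{TV}(P,\tilde P)$. Fix $t$ with $\lambda_P(t)>0$ and $\lambda_{\tilde P}(t)>0$. After rescaling the responses we may take $t=1$. Put

$$m_j=\sup_{\beta\in B_P(\rho)}\Phi_j(P_\beta,G),\qquad\gamma_j=(m_j-m_{j+1})+(\tilde m_j-\tilde m_{j+1})+\frac1J,$$

where $\tilde m_j$ is defined from $\tilde P$. Both sequences are nonincreasing and lie in $[0,\frac12]$, so

$$\sum_{j=0}^{J-1}\gamma_j\le2 . \tag{14}$$

Let $\beta$ and $\tilde\beta$ be the points $\hat\beta_{j+1}(1)$ chosen for $P$ and $\tilde P$. We claim that

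$$\|\beta-\tilde\beta\|\le C\big(\omega(\eta)+\sqrt{\gamma_j}\big). \tag{15}$$

By (7) the left side is at most $2C_0\rho$, so we may assume $\gamma_j\le\zeta$.

*The midpoint is feasible.* Apply Assertion 4 to the segment from a centre $\beta^*$ of $P$ to $\beta$. Choose $\pi^0$ by Assertion 2 for the pair $(P_{\beta^*},G)$, taken twice. By (5), (6) and part (a),

$$\phi(0)\le m_j+\tfrac1J,\qquad\phi(1)\ge m_{j+1}-\tfrac3J .$$

Parts (b) and (c) then give $\frac12c_1h^2-C_1\sqrt\zeta\,h\le4\zeta$. Thus $h\le C_2\sqrt\zeta$, with $C_2=C_2(\kappa)$. For small $\zeta$ we obtain

$$D(\beta)\le C_0\zeta+C_2\sqrt\zeta\le\rho/C_0 .$$

The same holds for $\tilde\beta$, and hence for $\bar\beta=(\beta+\tilde\beta)/2$. By (7), $\bar\beta\in B_P(\rho)\cap B_{\tilde P}(\rho)$.

*Comparison on one partition.* Now apply Assertion 4 to the segment from $\beta$ to $\tilde\beta$. Choose $\pi^0$ for the two pairs $(P_{\bar\beta},G)$ and $(\tilde P_{\bar\beta},G)$. As before,

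$$\phi(\tfrac12)-\phi(0)+\tilde\phi(\tfrac12)-\tilde\phi(1)\le8\gamma_j . \tag{16}$$

The left side equals

$$\big[2\phi(\tfrac12)-\phi(0)-\phi(1)\big]+\int_{1/2}^1(\dot\phi-\dot{\tilde\phi})\,ds . \tag{17}$$

By parts (b) and (d), this is at least $\frac14c_1h^2-\frac12C_1\omega(\eta)h$, where $h=\|\beta-\tilde\beta\|$. This proves (15).

*Averaging.* By (14), (15) and the Cauchy–Schwarz inequality, the integrands in (4) for $P$ and $\tilde P$ differ by at most $Ct(\omega(\eta)+J^{-1/2})$. Integrate this bound with respect to the common part of $\mu_P$ and $\mu_{\tilde P}$, using $t\le C\sigma$. By (9), the two remaining parts have equal masses, not exceeding $C\eta$. On them the integrands are within $C\sigma$ of $\beta^0$, by (7). This proves (12).

*Accuracy.* In view of (12), it suffices to prove (13) for $P=P_n$. Keep the notation above with $\tilde P=P$, and let $\beta^-=2\beta^0-\beta$. Symmetry of the disturbances gives $P^0_{\beta}=P^0_{\beta^-}$. On $\mathcal E$, for every $b\in R^p$ and $\pi\in\Pi_J$,

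$$\sum_{A\in\pi}|P_b(A)-P_b^0(A)|\le2/J .$$

Since $g$ is 1-Lipschitz in its first argument, $\Phi_{j+1}(P_{\beta^-},G)\ge m_{j+1}-5/J$. Also $\beta^0\in B_P(\rho)$, because $\sigma\le C_0\zeta\le\rho/C_0$.

Apply Assertion 4 to the segment from $\beta$ to $\beta^-$, with $\pi^0$ chosen for $(P_{\beta^0},G)$. We obtain

$$\tfrac14c_1h^2\le2\phi(\tfrac12)-\phi(0)-\phi(1)\le12\gamma_j .$$

Hence $\|\beta-\beta^0\|\le C\sqrt{\gamma_j}$. Averaging over $j$ and $t$ gives (13).

Finally, deleting a fraction $\eta$ moves the empirical distribution by at most $\eta$ in total variation. This gives the bound on $\mathcal S$. ∎

## Sensitivity analysis for an unknown covariance

In this section $P^0=\mathcal N(0,\Gamma)$, with $\Gamma$ nonsingular and unknown. Let $\Sigma$ be the covariance of $x$ and $\sigma^2$ the variance of the disturbance. The partitions are now taken in $R^{p+1}$.

Let $\hat\Gamma_j(P)$ maximize $\Phi_j(P,\mathcal N(0,\cdot))$ over positive definite matrices to within $1/J$. Put

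$$\hat\Gamma(P)=\frac1J\sum_{j=1}^J\hat\Gamma_j(P),\qquad T^*(P)=\hat\Gamma_{xx}^{-1}\hat\Gamma_{xY}.$$

In the sense of Remark 1, the estimator $T^*$ is regression-, scale- and affine equivariant.

**Theorem 2.** *There are absolute constants $\alpha_0>0$, $J_0$ and $C$ such that the following is true for $J\ge J_0$ and $n\ge A_0^Jp$. With probability at least $1-\exp(-n/(16J^2))$, all empirical distributions $P,\tilde P$ within total variation $\alpha_0$ of $P_n$ satisfy*

$$\big\|\Gamma^{-1/2}(\hat\Gamma(P)-\hat\Gamma(\tilde P))\Gamma^{-1/2}\big\|+\frac{\|\Sigma^{1/2}(T^*(P)-T^*(\tilde P))\|}{\sigma}\le C\Big(\eta\log\frac e\eta+J^{-1/2}\Big),$$

*where $\eta=\mathrm{TV}(P,\tilde P)$. In the same norms, the errors of $\hat\Gamma(P_n)$ and $T^*(P_n)$ are at most $CJ^{-1/2}$.*

**Proof.** By equivariance let $\Gamma=I$. We work on $\mathcal E$ and put $\delta=\alpha_0+1/J$, which will be small. Write $|P-Q|_\pi=\sum_{A\in\pi}|P(A)-Q(A)|$. For probability measures,

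$$\tfrac12|P-Q|_\pi^2\le2-4\Phi_\pi(P,Q)=\sum_{A\in\pi}\frac{(P(A)-Q(A))^2}{P(A)+Q(A)}\le|P-Q|_\pi .$$

Fix $j<J$. Let $Q_0$ and $Q_1$ be the centred normal laws with covariances $\Gamma_0=\hat\Gamma_{j+1}(P)$ and $\Gamma_1=\hat\Gamma_{j+1}(\tilde P)$. Comparison with $P^0$ gives $\Phi_{j+1}(P,Q_0)\ge\frac12-\frac32\delta$. Hence, for each cell $E$ of each member of $\Pi_{j+1}$,

$$|P(E)-Q_0(E)|\le2\sqrt\delta,\qquad|P^0(E)-Q_0(E)|\le3\sqrt\delta . \tag{18}$$

The same holds for $\tilde P$ and $Q_1$.

The total variation distance between two centred normal laws is attained on a set $\{q\le u\}$. Thus (18) controls this distance for all marginals of dimension at most $2\cdot4^j$. Applying Lemma A.2 to one-dimensional marginals gives

$$\|\Gamma_0-I\|+\|\Gamma_1-I\|\le C\sqrt\delta .$$

For $P=P_n$ we may take $\delta=1/J$, which bounds the error of $\hat\Gamma(P_n)$.

Let $Q_s=\mathcal N(0,(1-s)\Gamma_0+s\Gamma_1)$. Choose $\pi^0$ by Assertion 2 for the pairs $(P,Q_{1/2})$ and $(\tilde P,Q_{1/2})$. Let $V$ be spanned by the functionals on which $\pi^0$ depends, together with a vector $v$ maximizing $|v'(\Gamma_1-\Gamma_0)v|/v'\Gamma_0v$. Then $\dim V\le2\cdot4^j$.

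In suitable coordinates, the marginal of $Q_s$ on $V$ is $\mathcal N(0,I+s\Lambda)$. Let $h$ be the Frobenius norm of $\Lambda$. By the choice of $v$, (18) and Lemma A.2,

$$\tfrac12\|\Gamma_1-\Gamma_0\|\le h\le C\sqrt\delta .$$

Let $S_s$ and $U_s$ be as in Lemma A.3. Let $\pi$ be $\pi^0$ refined by the set $E_0=\{S_0>0\}$. This partition has the form required in Assertion 2, and it depends only on $V$. Put

$$\phi(s)=\Phi_\pi(P,Q_s),\qquad b_A=Q_s(A),\qquad w_A=\frac{P(A)}{P(A)+b_A},$$

omitting cells of Lebesgue measure zero. Define $\tilde\phi$ and $\tilde w$ from $\tilde P$. Then

$$\dot\phi=Q_s[w^2S_s],\qquad\ddot\phi=Q_s[w^2U_s]-2Q_s[w^2(1-w)\bar S_s^2],$$

where $\bar S_s=\dot b_A/b_A$ on $A$ is the conditional expectation of $S_s$ given $\pi$.

By (18) and Lemma A.3,

$$Q_s(w-\tfrac12)^2\le\tfrac14|P-Q_s|_\pi\le C\sqrt\delta .$$

So replacing $w$ by $\frac12$ in $\ddot\phi$ costs at most $C\delta^{1/4}h^2$, by the Cauchy–Schwarz inequality and Lemma A.3. Moreover $Q_sU_s=0$, and

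$$(Q_s\bar S_s^2)^{1/2}\ge\frac{d}{ds}Q_s(E_0)\ge\tfrac12Q_0|S_0|-Ch^2\ge ch .$$

For small $\delta$ we conclude that $\ddot\phi\le-c'h^2$.

Next, $Q_s|w-\tilde w|\le|P-\tilde P|_\pi\le2\eta$. Hölder's inequality with exponent $m=2+\log(1/\eta)$ gives

$$|\dot\phi-\dot{\tilde\phi}|\le2(2\eta)^{1-1/m}\,Cmh\le C'\eta\log(e/\eta)\,h .$$

Define $\gamma_j$ as before, with $m_j$ now the supremum of $\Phi_j(P,\cdot)$ over nonsingular centred normal laws. Then (14) and (16) hold again, and (17) yields

$$h\le C\big(\eta\log(e/\eta)+\sqrt{\gamma_j}\big).$$

Averaging over $j$ proves the bound for $\hat\Gamma$. The bounds for $T^*$ follow, because $\Gamma\mapsto\Gamma_{xx}^{-1}\Gamma_{xY}$ is Lipschitz on $\{\|\Gamma-I\|\le\frac12\}$ with an absolute constant. ∎

## Lower bounds

Here estimators are assumed measurable. *Consistent* means that the error tends to zero in probability along every sequence of true parameters. For a covariance, the error is measured in the relative norm of Theorem 2.

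**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,\frac12)$ there is $\eta_0>0$ such that the statements below hold for every fixed $\eta\in(0,\eta_0)$, every sequence $p=p_n\ge\log(1/\eta)$, and $P^0=\mathcal N(0,I_{p+1})$.*

(i) *Every estimator of $\beta^0$ which is consistent in model (1) with standard normal carriers and disturbances satisfies*

$$\Pr\big(\mathcal S(\varepsilon,\eta)>c\,\eta\sqrt{\log(1/\eta)}\big)\to1 .$$

(ii) *Every estimator of $\Sigma$ which is consistent for centred normal data satisfies*

$$\Pr\big(\mathcal S(\varepsilon,\eta)>c\,\eta\log(1/\eta)\big)\to1 .$$

**Proof.** Put $d=\lfloor c_0\log(1/\eta)\rfloor$, with a small absolute $c_0$. By the choice of $\eta_0$ we may take $d$ as large as needed. Let $\xi$ be the vector of the first $d$ carriers. We use the following submodels $P^\theta$.

In case (i), $\theta\in R^d$ gives the coefficients of $\xi$, and the score at zero is $S=Y\xi$.

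In case (ii), $\theta$ is a symmetric $d\times d$ matrix of trace zero, $\xi$ has covariance $I+\theta$, and $S=\frac12(\xi\xi'-\|\xi\|^2I/d)$.

Let $K$ be the dimension of the parameter space. Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be its Euclidean or Frobenius product and norm. Put $u_\theta=dP^\theta/dP^0-1$. Taylor's formula, with Lemma A.3 in case (ii), gives

$$\|u_\theta-\langle\theta,S\rangle\|_{L_1}\le C|\theta|^2,\qquad\|u_\theta\|_{L_1}\le C|\theta|\qquad(|\theta|\le\tfrac12), \tag{19}$$

where the norms refer to $P^0$.

*Step 1: decomposition of the score.* Let $a$ be uniform on the unit sphere of $R^d$. Put

$$I_a=I\{|a'\xi|\ge\|\xi\|/2\},\qquad\pi_d=\Pr(|a_1|\ge\tfrac12)\ge e^{-Cd}.$$

In case (i) let

$$v_a=a,\qquad f_a=\frac{Y(a'\xi)I_a}{E[a_1^2;\,|a_1|\ge\frac12]},\qquad b=4\sqrt d .$$

In case (ii) let

$$v_a=aa'-\frac Id,\qquad f_a=\frac{(1-1/d)\|\xi\|^2I_a}{2E[a_1^2-1/d;\,|a_1|\ge\frac12]},\qquad b=4d .$$

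For $d\ge8$ both denominators are at least $\pi_d/4$. Rotation invariance gives

$$S=E_a[v_af_a],\qquad\|f_a\|_{L_1}\le b,\qquad\|f_a\|_{L_2}\le e^{Cd}.$$

Sampling $a$ independently, we find $N\le e^{C'd}$ pairs $(v_i,f_i)$ with

$$P^0\Big|S-\frac1N\sum_{i=1}^Nv_if_i\Big|\le d^{-3}. \tag{20}$$

For small $c_0$ we have $N\eta\le\sqrt\eta\le d^{-6}$. Note also that $|\langle v_i,\theta\rangle|\le\|\theta\|$ for all parameters $\theta$.

*Step 2: from samples to distributions.* Suppose that, for some $L\in(0,d]$, the probability of $\{\mathcal S(\varepsilon,\eta)\le L\eta\}$ stays bounded away from zero along a subsequence. We shall show that $L\ge K/(90b)$. This proves both parts, since $K/b$ is of order $\sqrt d$ in case (i) and of order $d$ in case (ii).

By the bounded differences inequality, a clean sample lies within Hamming distance $\varepsilon n/2$ of this event with probability tending to one. Let $\mathrm{TV}(P,P^0)\le\varepsilon/4$. A sample from $P$ can be coupled with a clean one so that, with probability tending to one, they differ in at most $\varepsilon n/2$ places. When both events occur, any deletion of at most $\eta n$ observations from the $P$-sample changes the estimate by at most $L\eta$. These limits are uniform in $P$.

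Reduce the estimate to its first $d$ coordinates in case (i), and to the trace-free part of its leading $d\times d$ block in case (ii). Then retract it radially onto $\{\|\theta\|\le1\}$. The combined map is 4-Lipschitz. Let $\tau(P)$ be the expectation of the result for a sample of size $n$ from $P$. By consistency, $\tau(P^\theta)\to\theta$ for each $|\theta|\le\frac12$.

If two such laws are within total variation $\eta/2$, their samples can be coupled to differ in at most $\eta n$ places, with probability tending to one. Deleting these places from both samples shows that the two values of $\tau$ differ by at most $8L\eta+o(1)$. Subdividing a segment of mixtures, we obtain for large $n$

$$\|\tau(P)-\tau(\tilde P)\|\le18L\big(\mathrm{TV}(P,\tilde P)+\eta\big)$$

for all $P,\tilde P$ within $\varepsilon/4$ of $P^0$.

For $\|u\|_{L_1}\le\varepsilon/8$, let $F(u)$ be the value of $\tau$ at the probability measure proportional to $(1+u)_+P^0$. Then $F$ is continuous, $F(u_\theta)=\tau(P^\theta)$, and

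$$\|F(u)-F(\tilde u)\|\le18L\big(2\|u-\tilde u\|_{L_1}+\eta\big). \tag{21}$$

*Step 3: smoothing and a trace computation.* Let $W_1,\dots,W_N$ be independent and uniform on $[-l,l]$, where $l=N\eta/b$. Put

$$\bar F(y)=E\,F\Big(\frac1N\sum_i(y_i+W_i)f_i\Big),\qquad H(\theta)=\bar F\big(\langle v_1,\theta\rangle,\dots,\langle v_N,\theta\rangle\big),$$

for $|\theta|\le d^{-3}$. By (19) and (20), the argument of $F$ in $H(\theta)$ is within $Cd^{-6}$ of $u_\theta$ in $L_1$. For large $d$ it therefore lies in the interior of the domain of $F$. By (21),

$$|H(\theta)-\tau(P^\theta)|\le C\sqrt d\,L\,d^{-6}\le\tfrac14d^{-3}.$$

The function $\bar F$ is continuously differentiable. Its $i$-th partial derivative is an average of difference quotients with step $2l$. Hence (21) gives

$$\|\partial_i\bar F\|\le\frac{18L(4lb/N+\eta)}{2l}=\frac{45Lb}N,\qquad\operatorname{div}H=\sum_i\langle v_i,\partial_i\bar F\rangle\le45Lb .$$

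By the divergence theorem, the average of $\operatorname{div}H$ over the ball $|\theta|\le d^{-3}$ equals $K$ times the average of $\langle H(\theta),\theta\rangle/|\theta|^2$ over its boundary. By consistency and dominated convergence, it is at least $K/2$ for large $n$. Thus $L\ge K/(90b)$. ∎

## Conclusions

When the law of the carriers is known, resistance to any fraction of outliers below one half is compatible with equivariance and with an almost linear, dimension-free response to deleting a fixed fraction of the data. For each such fraction, a sample size proportional to $p$ suffices. The rejection of points is smooth, as proposed in [19], but it depends on the excess mass in a region of the design space as well as on the residuals.

Contamination nevertheless has a price. For clean normal data the limiting sensitivity can be of order $\eta$. In high dimension, any positive contamination forces the additional factor $\sqrt{\log(1/\eta)}$ for the coefficients. For the covariance it forces the order $\eta\log(1/\eta)$, which Theorem 2 attains for small contamination.

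Several questions remain open.

- The remainder $(\log(n/p))^{-1/2}$ is negligible only when $n/p$ is exponentially large in a power of $1/\eta$. In particular, our bounds do not give the order of the effect of a single deletion.
- For an unknown covariance, a factor $\sqrt{\log(1/\eta)}$ separates our upper and lower bounds for the coefficients.
- We have no efficient algorithm for either estimator.

## Appendix

**Lemma A.1.** ([10], [18]) *The sets $\{z\in R^m:q(z)\le u\}$, with $q$ a quadratic form of rank at most $r\ge1$, form a class of VC dimension at most $Crm$. Hence they have at most $\exp(C'rm\log(eN/m))$ traces on $N\ge m$ points. If a class of sets has at most $M$ traces on any $2n$ points, then*

$$\Pr\Big(\sup_E|P_n(E)-P^0(E)|>a\Big)\le4M\exp(-na^2/8).$$

The first statement is the bound of [10] for one polynomial inequality of degree three in $r(m+1)+1$ parameters.

**Lemma A.2.** ([6], Theorem 1.1) *If $I+\Lambda$ is positive definite and $h$ is the Frobenius norm of $\Lambda$, then*

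$$\mathrm{TV}\big(\mathcal N(0,I),\mathcal N(0,I+\Lambda)\big)\ge\tfrac1{100}\min(1,h).$$

**Lemma A.3.** *Let the symmetric matrix $\Lambda$ have Frobenius norm $h\le\frac12$. Let $\varphi_s$ be the density of $Q_s=\mathcal N(0,I+s\Lambda)$, $0\le s\le1$, and put $S_s=\dot\varphi_s/\varphi_s$ and $U_s=\ddot\varphi_s/\varphi_s$. Then, with absolute constants and for $m\ge2$,*

$$\|S_s\|_{L_m(Q_s)}\le Cmh,\qquad\|U_s\|_{L_2(Q_s)}\le Ch^2,\qquad Q_0|S_0|\ge ch .$$

**Proof.** Let $\lambda_i$ be the eigenvalues of $\Lambda$, and put $\mu_i=\lambda_i/(1+s\lambda_i)$. In coordinates $\xi_i$ which are independent and standard normal under $Q_s$,

$$S_s=\tfrac12\sum\mu_i(\xi_i^2-1),\qquad U_s=S_s^2-\sum\mu_i^2(\xi_i^2-\tfrac12).$$

We have $\|S_s\|_{L_2}^2=\frac12\sum\mu_i^2$. Gaussian hypercontractivity [9] gives $\|S_s\|_{L_m}\le(m-1)\|S_s\|_{L_2}$, and the first two bounds follow. The third follows from Hölder's inequality in the form $\|S_0\|_{L_1}\ge\|S_0\|_{L_2}^3/\|S_0\|_{L_4}^2$. ∎
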